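# Jaccard and Hamming Metaclustering Have Approximation Threshold 2 − 2/m, Even When Clusters May Be Split

Claude

*Autonomous unpublished manuscript*

**Abstract** Metacluster-based ensemble methods group the clusters of $m$ input clusterings into $K$ metaclusters and summarize each group. A trivial alternative is to select the best input clustering and match the others to it. For a metric distance between clusters, this has approximation ratio $2-2/m$.

In this paper, we prove that the ratio cannot be improved for the distances that are actually used to compare clusters. Unless NP has randomized quasi-polynomial-time algorithms, $2-2/m$ is the exact threshold, for every $m\ge3$, for Hamming and Jaccard metaclustering and for the $\ell_1$ median of soft clusterings. The lower bound also covers the Tanimoto metaclustering of projective ensembles and the mean partition. It persists when the algorithm may split every cluster into as many as $2^{(\log K)^{1-\delta}}$ equal parts. The main tools are a graph cover that has Hamming coordinates and few sheets, and a label cover construction whose soundness survives such covers.

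**Keywords** Clustering ensembles · Projective clustering · Metaclusters · Hamming space · Hardness of approximation

## 1 Introduction

A clustering ensemble method derives one consensus from several clusterings of the same data. Metacluster-based methods (Strehl and Ghosh 2002) first decide which clusters of different members correspond to each other, and then vote within each group. Gullo et al. (2015) developed this approach for *projective* ensembles, in which each cluster also has a subspace. Their E-CB-PCE algorithm requires every metacluster to contain a cluster from every member, and uses local search to reduce the sum of the Tanimoto distances inside the metaclusters. The same correspondence problem underlies mean and median partitions (Dimitriadou et al. 2002; Hornik 2005; Jain 2016). All these methods raise a basic question: can an efficient consensus method guarantee more than the best single member does?

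The correspondence problem is a multidimensional assignment problem. For metric costs, Crama and Spieksma (1992) proved NP-hardness and the ratio $4/3$ for $m=3$, and Bandelt et al. (1994) obtained $2-2/m$ in general. Berman et al. (2007) obtained this ratio and MAX-SNP-hardness for aligning hard partitions. For squared Euclidean costs, Kuroki and Matsui (2009) achieved $5/2-3/m$, and Ding and Liu (2018) excluded a fully polynomial scheme. Qin et al. (2021) gave sampling algorithms for soft ensembles. These lower bounds are far from the upper bounds. In related aggregation problems, the factor two of the best input *can* be beaten (Ailon et al. 2008; Chakraborty et al. 2021).

A lower bound for arbitrary metrics would not answer the question. Distances between clusters are computed from their membership vectors, whereas tight hardness reductions typically produce expander-like metrics that no such vectors realize. This obstacle is familiar from $k$-median and $k$-means (Cohen-Addad et al. 2022).

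*Contributions* We prove the tight lower bound $2-2/m$ for binary vectors under Hamming distance, and transfer it to projective and soft clustering ensembles. The bound holds even against solutions that split each cluster into many equal parts. We also prove an unconditional counterpart: splitting into polynomially many parts can still leave the full factor $2-2/m$ against the fractional optimum.

The proof uses parallel repetition (Raz 1998) and ball growing (Leighton and Rao 1999). Random sparsification of label cover has been used for bounded-degree hardness by Lee and Manurangsi (2024), among others. Passing to a cover to obtain an embedding is an idea we take from Arzhantseva et al. (2012), whose homology covers are exponentially large. Our cover uses additive secret sharing and has far fewer sheets.

*Organization of the paper* Section 2 defines the problems and recalls the upper bounds. Section 3 states the results, Sect. 4 describes the reduction, and Sect. 5 concludes. All proofs are in the Appendix.

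## 2 Metacluster-based consensus

### 2.1 Problem formulation

A *projective cluster* is a pair $\langle\Gamma,\Delta\rangle$, where $\Gamma\ne0$ is a vector of object memberships in $[0,1]$ and $\Delta$ is a probability vector on the features. Within a clustering, the memberships of each object sum to one. Clusters are compared through their matrices $\mathbf X=\Gamma^{\mathsf T}\Delta$, by the *Tanimoto distance*

$$T(\mathbf X,\mathbf X')=1-\frac{\langle \mathbf X,\mathbf X'\rangle}{\|\mathbf X\|_2^2+\|\mathbf X'\|_2^2-\langle \mathbf X,\mathbf X'\rangle}.$$

If two clusters have the same $\Gamma$ and each $\Delta$ is uniform on a subspace, then $T$ is the Jaccard distance of the two subspaces. A *soft clustering* consists of the vectors $\Gamma$ alone.

**Problem 1** (Metaclustering) Given $m$ lists $P_1,\dots,P_m$ of $K$ points each and a distance $d$, find an *alignment*, i.e., a partition of the list entries into tuples $\tau\in P_1\times\dots\times P_m$, that minimizes

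$$V=\sum_\tau\sum_{i<j}d(\tau_i,\tau_j).$$

For $d=T$, this is the task addressed by Function 2 of Gullo et al. (2015) when all members have $K$ clusters.

**Problem 2** (Consensus) Find an alignment and a center $z_\tau$ for each tuple that minimize $W=\sum_\tau\sum_j d(z_\tau,\tau_j)$.

For soft clusterings, the centers must also form a soft clustering. The $\ell_1$ distance then gives the *median partition*. The squared Euclidean distance gives the *mean partition*, where the best centers are the tuple means and $W=V/m$. For every metric, the triangle inequality gives

$$V\le(m-1)W.\tag{1}$$

A *$t$-alignment* is an alignment of the lists in which every entry is repeated $t$ times, with costs divided by $t$. It may therefore distribute $t$ equal parts of a cluster among different metaclusters. A *fractional alignment* gives arbitrary nonnegative weights to tuples, so that each list entry has total weight one. For fixed $m$, its minimum cost $V$ is the value of a linear program of polynomial size.

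### 2.2 The best-member heuristic

Let $D_h$ be the sum over $j$ of the minimum cost of a matching between $P_h$ and $P_j$. The heuristic selects the $h$ that minimizes $D_h$, uses these matchings, and takes $P_h$ as the centers.

**Proposition 1** *If $d$ is a metric, the heuristic has ratio $2-2/m$ for both problems* (Bandelt et al. 1994). *For the squared Euclidean and Tanimoto distances, it has ratio $2$ for Problem 1.*

## 3 Hardness of metaclustering

**Theorem 1** *Fix $m\ge3$ and $0<\varepsilon<1$. There are a constant $c_0$ and a randomized algorithm with the following property. Given a 3SAT formula of size $n\ge2$ and a multiple of four $k\ge c_0\log n$, it outputs in time $n^{O(k)}$ a number $Z>0$ and $m$ lists of $K$ binary vectors, all of the same weight. With probability at least $0.9$, in Hamming distance:*

1. *if the formula is satisfiable, some alignment with binary centers has $W\le(1+\varepsilon)mZ$;*
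2. *otherwise, every $t$-alignment with $t\le2^{k/4}$ has $V\ge(1-\varepsilon)\,2(m-1)^2Z$.*

Let BPQP denote randomized time $2^{(\log n)^{O(1)}}$.

**Theorem 2** *Fix $m\ge3$ and $\varepsilon,\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized polynomial-time algorithm achieves ratio $2-2/m-\varepsilon$ for any of the following:*

- (a) *Problem 1 or 2 for binary vectors under Hamming distance;*
- (b) *Problem 1 for projective ensembles under $T$, even on instances where $T$ is the Jaccard distance of the subspaces;*
- (c) *the median partition of soft clusterings;*
- (d) *the mean partition of soft clusterings.*

*This holds even if the algorithm may output a $t$-alignment with $t\le2^{(\log K)^{1-\delta}}$ and is compared with the best unsplit solution.*

By Proposition 1, the threshold is exactly $2-2/m$ for (a), (c) and Jaccard metaclustering. For general Tanimoto metaclustering and for (d), it lies in $[2-2/m,\,2]$, and so equals $2$ when $m$ is part of the input.

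**Theorem 3** *For $m\ge3$ and $\varepsilon>0$ there are $c>0$ and Hamming instances with arbitrarily large $K$ in which every $t$-alignment with $t\le K^c$ has cost $V$ at least $2-2/m-\varepsilon$ times the fractional optimum.*

## 4 The reduction

A *$\nu$-sheeted cover* of a graph replaces each vertex by $\nu$ vertices *above* it and each edge by a perfect matching. A vertex inherits all data attached to the vertices below it. We repeatedly use that, in a graph of girth greater than $4\rho$, every ball of radius $\rho$ induces a tree whose paths are the unique geodesics between their ends.

### 4.1 A gadget with gap 2 − 2/m

For an integer $L$, let $X_0$ be the following bipartite graph. Its *centers* are the vectors $z\in\mathbb Z_{\ge0}^m$ with sum $L+1$. The neighbor of $z$ *in direction $j$* is the *site* $z-e_j$. A site whose $j$-th coordinate is $-1$ is a *$j$-terminal* and has degree one. The other sites are *inner* and have one edge in each direction. The number of $j$-terminals is $(m-1)/(L+m)$ times the number of centers.

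Write $x(p)$ for the vector of $X_0$ below $p$. The *gain* of a tuple of sites is

$$g(\tau)=L-\sum_jx_j(\tau_j).$$

In our instances the total gain will be the same for all alignments.

*Example 1* The $m$ neighbors of a center have gain $m-1$ and pairwise cost $m(m-1)$, so they pay $m$ per unit of gain. Now take a tuple with $z-e_j$ in position $j$ and one site $z-e_i$, $i\neq j$, in all other positions. It has gain $1$ and cost $2(m-1)$. The ratio of the two prices is $2-2/m$.

In a tree, the higher price is unavoidable up to a boundary term. For $f\in\mathbb Z^m$, define the seminorm $\|f\|=\sum_{i<j}|f_i-f_j|$.

**Lemma 1** *Let $F$ be a tree with a homomorphism to $X_0$, and consider any family of tuples of sites of $F$. Let $n_j(w)$ count the tuples with $\tau_j=w$. Then*

$$\sum_\tau\Big(2(m-1)g(\tau)-\sum_{i<j}d_F(\tau_i,\tau_j)\Big)\le\sum_w\|n(w)\|.$$

The reduction ensures that, for an unsatisfiable formula, every cheap alignment essentially falls apart into tree-like pieces with little boundary.

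### 4.2 Covers with Hamming coordinates

**Lemma 2** *For all integers $d_{\max}$ and $R$ there is $C$ such that the following holds. Let $H$ have maximum degree at most $d_{\max}$. Suppose that a symmetric relation makes each vertex* near *at most $\Lambda$ others. Then one can efficiently construct a cover of $H$ with at most $(R\Lambda+1)^{C2^C}$ sheets, and give each of its vertices a string of $C$ symbols, so that:*

1. *adjacent vertices differ in at most one symbol;*
2. *distinct vertices above the same vertex have distinct strings;*
3. *vertices above a near pair $u,v$ differ in at least $\min\{R,d_H(u,v)\}$ symbols.*

### 4.3 Label cover and random lifts

We use the following consequence of the PCP theorem and parallel repetition (Feige 1998; Raz 1998).

For every $\omega>0$ there are constants $D,q$ and a polynomial-time map from 3SAT formulas to $D$-regular bipartite graphs $G$. The vertices of $G$ are called *questions*. Each edge $uv$, with $u$ on the left, has a map $\pi_{uv}:[q]\to[q]$. Labels $a$ at $u$ and $a'$ at $v$ are *consistent* if $\pi_{uv}(a)=a'$.

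- If the formula is satisfiable, some labeling is consistent on all edges.
- Otherwise, for every $j\ge1$, the $j$-fold repeated game has value at most $\omega^j$. That is, draw $j$ independent uniform edges. If the left labels depend only on the left ends, and the right labels only on the right ends, then all $j$ pairs are consistent with probability at most $\omega^j$.
- In both cases, there are label distributions $\mu_u$ such that each $\pi_{uv}$ maps $\mu_u$ to $\mu_v$.

To obtain $G$, take the clause–variable game of 3SAT-5, make it regular by using three copies of each clause and five of each variable, and repeat it a constant number of times. For the last property, give each clause the uniform distribution on the assignments that make an odd number of its literals true, give each variable a uniform bit, and take products.

Let $X$ have maximum degree at most $m$. A string $Q$ of $N$ questions has $ND$ *neighbors*, each obtained by moving the question in one *slot* along an edge of $G$. The *random lift* $X\ltimes G$ has vertices $(y,Q,\kappa)$, with $y\in X$ and $\kappa\in[ND]$. The vertices with given $(y,Q)$ form a *cell*.

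For each cell and each edge $e$ at $y$, choose an independent uniform bijection $\beta_{y,Q,e}$ from $[ND]$ to the neighbors of $Q$. For $e=yy'$, join $(y,Q,\kappa)$ to $(y',Q',\kappa')$ when

$$\beta_{y,Q,e}(\kappa)=Q'\quad\text{and}\quad\beta_{y',Q',e}(\kappa')=Q.$$

This is a cover of $X$, and each of its edges has a slot. The number of *repeats* of a walk is its number of distinct edges minus its number of distinct slots.

**Lemma 3** *Fix a walk of length $\ell\le N/2$ in $X$ and a starting vertex above it. The lifted walk has at least $j$ repeats with probability at most $2^\ell(2\ell/N)^j$.*

### 4.4 The instance

*Parameters* Put

$$\gamma=1/\lceil20/\varepsilon\rceil,\qquad R=2m^2/\gamma,\qquad\eta=\varepsilon\gamma/(12m^4).$$

Choose an integer $c_1$ with $(1+\eta)^{c_1}\ge m^{20}$, and let $\varrho=c_1k$ and $r=10R\varrho$. Since $r/k$ is constant, we can choose constants $\omega$ and $c_2\in\mathbb N$ such that, with $N=c_2k$,

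$$m^{2r+2k}\,2^k\,\omega^{k/4}\le m^{-7k},\tag{2}$$

$$N\ge128m^2r,\qquad2^N\ge m^{19k},\qquad m^{2r}2^r(2r/N)^{k/4}\le m^{-4k}.\tag{3}$$

This fixes $D$ and $q$. Next choose a sufficiently large constant perfect square $L\ge\max\{R,5/\eta\}$. Choose $c_0$ last, so that $k$ is large compared with all other constants.

*Step 1: tags.* Let $R_1=2m(L+m)$. Take a finite cover $X_1$ of $X_0$ with girth greater than $4R_1$; one exists because free groups are residually finite. Apply Lemma 2 to $X_1$, with radius $R_1$ and all pairs near. This gives a cover $X_2$ of constant size, whose strings we call *tags*.

*Step 2: girth.* Form the random lift of $X_2$ with a single edge in place of $G$, so that its vertices carry strings of $N$ bits. Delete every edge that lies on a cycle of length at most $4r$, and call the result $A$.

*Step 3: questions.* Let $B=A\ltimes G$, and write $|B|$ for its number of vertices. Both $A$ and $B$ have girth greater than $4r$. The *address* of a vertex of $B$ consists of its $N$ bits and $N$ questions. Let $\mathrm{vol}=(Nn)^{O(1)}$ bound the number of vertices of $B$ whose address is within Hamming distance $L^2$ of a given one.

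*Step 4: labels.* The graph $H$ has vertices $(b,a)$ with $b\in B$ and $a\in[q]^N$. If $bb'$ is an edge with slot $i$, join $(b,a)$ to $(b',a')$ when $a,a'$ agree outside slot $i$ and $a_i,a_i'$ are consistent for the two questions in that slot. The maximum degree of $H$ is at most $mq$.

*Step 5: shares.* Call two vertices of $H$ near if their addresses differ in fewer than $R$ places and their label strings in fewer than $RN/\sqrt L$ places. Each vertex is near at most $\mathrm{vol}\cdot e^{\psi N}$ others, where $\psi\to0$ as $L\to\infty$. Lemma 2 with radius $R$ gives a $\nu$-sheeted cover $\tilde H$, whose strings we call *shares*. Their length $C$ and the ratio $N/k$ do not depend on $L$. Taking first $L$ and then $c_0$ large therefore ensures

$$\nu\le m^{k/4},\qquad\mathrm{vol}\le m^{k/8}.\tag{4}$$

*The lists* Every list contains all vertices of $\tilde H$ above inner sites, called *inner points*. In addition, $P_j$ contains $\nu$ copies of each vertex of $B$ above a $j$-terminal. These *terminal points* have blank labels and shares. The lists have equal length by the symmetry of $X_0$.

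Let $Z$ be $\nu$ times the number of centers of $B$. Then $Z\le\nu|B|\le(m+1)Z$, and there are $m(m-1)Z/(L+m)\le m^2Z/L$ terminal points in total.

*The distance* We use a weighted sum of Hamming distances:

$$d=d_{\rm tag}+d',\qquad d'=\gamma\Big(d_{\rm address}+d_{\rm share}+\frac{\sqrt L}{N}\,d_{\rm label}\Big).$$

Its diameter is $O(N)$. Lemma 2 and the definition of nearness give three properties.

- (P1) Every edge of $\tilde H$ has length at most $1+4\gamma$.
- (P2) $d_{\rm tag}\ge\min\{R_1,d_{X_1}\}$.
- (P3) Distinct vertices of $\tilde H$ have $d'\ge\gamma$. If their projections have $d_H\ge R$, then $d'\ge\gamma R=2m^2$.

### 4.5 Analysis

**Lemma 4** *With probability at least $0.99$, there is a fractional alignment with $W\le(1+\varepsilon)mZ$. If the formula is satisfiable, it can be taken to be an alignment.*

Call a set $Y$ of vertices of $H$ *sparse* if $|Y|\le m^{-18k}|B|$ and at most $m^k$ of its elements lie above any vertex of $B$. For each pair $y,y'\in Y$ with $d_H(y,y')\le r$, including $y=y'$, take the geodesic of $B$ between their projections. Let $U(Y)$ be the set of vertices on these geodesics.

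**Lemma 5** *If the formula is unsatisfiable, then with probability at least $0.95$ every sparse set $Y$ has $|U(Y)|\le m^{-2k}|B|$.*

Lemma 5 tolerates exponentially many labelings above each vertex. This slack absorbs both the sheets of the Hamming cover and the splitting of clusters.

**Lemma 6** *If the conclusion of Lemma 5 holds, then every $t$-alignment with $t\le2^{k/4}$ has $V\ge(2(m-1)^2-\varepsilon)Z$.*

## 5 Conclusion

For Hamming, Jaccard and $\ell_1$ distances, no efficient metaclustering method has a better worst-case ratio than selecting the best ensemble member, unless $\mathrm{NP}\subseteq\mathrm{BPQP}$. Stronger guarantees must use additional structure, such as a small $K$ or hard object assignments, since our ensembles have large $K$ and soft assignments.

The results concern one-to-one correspondences and their split versions. They do not address the many-to-many consensus objective that Gullo et al. (2015) also formulate. We leave open whether the reduction can be made polynomial, and the exact threshold at fixed $m$ for the general Tanimoto and squared Euclidean distances.

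## Appendix: Proofs

### A.1 Proofs of Sect. 2

**Proposition 1.** *Proof* An optimal alignment induces a matching between any two lists, so $\min_hD_h\le2V^*/m$. The heuristic has $W=D_h$. For a metric, (1) gives $V\le(2-2/m)V^*$ and $W\le2V^*/m\le(2-2/m)W^*$.

In Hilbert space, $\sum_{i<j}\|p_i-p_j\|_2^2\le m\sum_j\|p_j-p_h\|_2^2$, so $V\le mD_h\le2V^*$. The Tanimoto similarity is a positive semidefinite kernel with unit diagonal (Tripp et al. 2023). Hence $T$ is a squared Hilbert distance, and the same bound applies. □

### A.2 Proofs of Sect. 3

**Theorem 1.** *Proof* Lemmas 4–6 give both assertions for $d$. Multiplying $d$ by $N/\gamma$ makes all coordinate weights integers. Repeat each coordinate according to its weight, and encode each symbol by its own unit vector. This gives binary vectors of equal weight at Hamming distance $(2N/\gamma)d$. Rescale $Z$ by the same factor. All graphs and alphabets have size $n^{O(k)}$ and can be built in that time. □

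**Theorem 2.** *Proof* Apply Theorem 1 with a sufficiently small accuracy $\varepsilon'$ and $k=\Theta((\log n)^\alpha)$, where $\alpha>1$ and $(\alpha+1)(1-\delta)<\alpha$. Since $\log K=O(k\log n)$, every permitted $t$ is at most $2^{k/4}$ for large $n$.

(a) By (1), the two cases of Theorem 1 are separated by a factor $(2-2/m)(1-\varepsilon')/(1+\varepsilon')$, for both $V$ and $W$.

(b) Let $w$ be the common weight. Append ones to all vectors to raise it to $w'\ge w/\varepsilon'$. Turn each vector into a projective cluster with $\Gamma\equiv1/K$ and $\Delta$ uniform on its support. Vectors at Hamming distance $h\le2w$ give

$$T=\frac{h}{w'+h/2}\in\Big[\frac{h}{(1+\varepsilon')w'},\ \frac h{w'}\Big].$$

The gap is thus preserved up to a factor $1+\varepsilon'$.

(c), (d) Take an integer $J>4m^22^{k/4}Z$. Replace each vector $p$ by two vectors: $p$ followed by $J$ ones, and the complement of that string. In each list, every coordinate now equals one in exactly $K$ of the $2K$ vectors. Dividing by $K$ gives a soft clustering whose objects are the coordinates. We compute costs before this division.

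In the satisfiable case, apply the same operation to the centers. They form a valid consensus with Hamming cost $W\le2(1+\varepsilon')mZ$. In the other case, a $t$-alignment with a tuple that mixes the two kinds of vectors has $V\ge J/t>4m^2Z$. Every other $t$-alignment consists of two $t$-alignments of the original instance. So $V\ge4(1-\varepsilon')(m-1)^2Z$ always. Inequality (1) in $\ell_1$ proves (c). Part (d) follows because squared Euclidean and Hamming distances agree on binary vectors, and the best mean-partition cost of an alignment is $V/m$. □

**Theorem 3.** *Proof* Fix one unsatisfiable formula and let $k\to\infty$. Then $K=2^{\Theta(k)}$, so $2^{k/4}\ge K^c$ for some $c>0$. Compare Lemma 6 with the fractional alignment of Lemma 4, using (1) and a small enough accuracy. □

### A.3 Proofs of Sect. 4

**Lemma 1.** *Proof* Root $F$ at a site $o$. Let $f(v)$ be the sum of $n(w)$ over the subtree rooted at $v$. At least $|f_i(v)-f_j(v)|$ of the paths from $\tau_i$ to $\tau_j$ cross the edge above $v$. The total cost is therefore at least $\sum_{v\ne o}\|f(v)\|$.

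For a site $w\ne o$ with grandparent $w'$, we have $x(w')-x(w)=e_i-e_{i'}$ for some $i,i'$ depending on $w$. Since $\sum_jx_j(o)=L$, telescoping along paths from $o$ gives

$$\sum_\tau g(\tau)=\sum_{\text{sites }w\ne o}\big(f_i(w)-f_{i'}(w)\big).$$

The triangle inequality gives $(m-1)|f_i-f_{i'}|\le\|f\|$. So $(m-1)\sum_\tau g(\tau)\le S$, where $S$ is the sum of $\|f(w)\|$ over sites $w\ne o$.

Each $f(w)$ is $n(w)$ plus the sum of $f(z)$ over the children $z$ of $w$. Hence $S\le\sum_w\|n(w)\|+\sum_{\text{centers }z}\|f(z)\|$. Adding $S$ to both sides shows that $2S$ is at most $\sum_w\|n(w)\|$ plus the total cost. □

**Lemma 2.** *Proof* Greedily color the edges, using a palette of $C=C(d_{\max},R)\ge R$ colors, so that every connected subgraph with at most $R$ edges has distinct edge colors. For a set $S$ of fewer than $R$ colors, let $H[S]$ be the spanning subgraph formed by those colors. Each of its components has at most $|S|$ edges, and hence at most $R$ vertices.

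Greedily give these components names in $\mathbb Z_{R\Lambda+1}$, so that distinct components containing a near pair get distinct names. Let $\lambda_S(v)$ be the name of the component of $v$.

A vertex above $v$ is an array $(\sigma_{S,c})$ over $\mathbb Z_{R\Lambda+1}$, indexed by such sets $S$ and colors $c\notin S$, that satisfies

$$\sum_{c\notin S}\sigma_{S,c}=\lambda_S(v)\quad\text{for every }S.$$

The number of arrays is independent of $v$ and obeys the stated bound. The $c$-th symbol of the vertex is $(\sigma_{S,c})_{S\not\ni c}$, which gives property 2.

To cross an edge $uv$ of color $c$, add $\lambda_S(v)-\lambda_S(u)$ to $\sigma_{S,c}$ for every $S\not\ni c$. For $S\ni c$ the two names already agree. This defines a perfect matching that changes only symbol $c$, which gives property 1.

Finally, suppose that arrays above a near pair $u,v$ differ in exactly the symbols of a set $S$, with $|S|<R$. Then $\lambda_S(u)=\lambda_S(v)$. So $u$ and $v$ lie in one component of $H[S]$, and $d_H(u,v)\le|S|$. □

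**Lemma 3.** *Proof* Reveal the bijections as the walk proceeds. A new edge queries an unrevealed value of some bijection, which is uniform among at least $ND-\ell$ possibilities. At most $\ell D$ of these use an earlier slot. So each step creates a repeat with conditional probability at most $2\ell/N$. Take a union bound over sets of $j$ steps. □

**Lemma 4.** *Proof* A cycle in Step 2 has length $\ell\ge6$ and uses each of its slots at least twice, so it has at least $\ell/2$ repeats. By Lemma 3 and (3), a given vertex lies on a short cycle with probability at most

$$\sum_{\ell=6}^{4r}(8m^2\ell/N)^{\ell/2}=O(N^{-3}).$$

So with probability at least $0.99$, at most an $N^{-2}$ fraction of the vertices of $A$ lose an edge. The same fraction applies to $B$. Assume this holds.

Write $\mu_Q(a)=\prod_i\mu_{Q_i}(a_i)$. Consider a vertex of $\tilde H$ with questions $Q$ and labels $a$, lying above a center of $B$ of degree $m$. Use it as the center of tuples of total weight $\mu_Q(a)$. The $j$-th entry is a random neighbor in direction $j$, whose new label is drawn from the conditional law under the coupling of $\mu_u$ and $\mu_v$ given by $\pi_{uv}$. A neighbor above a terminal is replaced by one of the $\nu$ copies of that terminal, one copy for each sheet of the center.

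The couplings preserve the distributions $\mu$, and each edge of $H$ matches sheets bijectively. An inner point with data $Q',a'$ therefore receives weight $\mu_{Q'}(a')$ in each list, and a terminal point receives weight one. The only exception is when the relevant center has lost an edge, in which case the weight is zero.

Give the constant tuple at each inner point weight $1-\mu_{Q'}(a')$, at no cost. Every list has the same leftover weight, at most $\nu|B|/N^2$. Group it arbitrarily, using first entries as centers. By (P1),

$$W\le m(1+4\gamma)Z+\frac{m^2Z}{L}\,\gamma(C+\sqrt L)+O(Z/N)\le(1+\varepsilon)mZ$$

for large $L$ and $k$. If the formula is satisfiable, take the $\mu_u$ to be the point masses of a consistent labeling. All weights can then be taken in $\{0,1\}$. □

**Lemma 5.** *Proof* Fix $A$. The vertex sets of $B$ and $H$, and hence the family of sparse sets, do not depend on the remaining randomness.

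*Bad vertices.* Call $b\in B$ *bad* if some walk of length at most $r$ from $b$ has at least $k/4$ repeats. By Lemma 3 and (3), the expected number of vertices within distance $r$ of a bad vertex is at most $m^{2-4k}|B|$. With probability at least $0.99$, there are at most $m^{-3k}|B|$ of them.

*Patterns.* A *pattern* is a set of edge-disjoint directed $k$-edge paths of $A$. Their lifts to $B$ are its *segments*, and the edges of the segments are *reserved*. There are at most $|B|$ segments.

Fix a pattern and a sparse $Y$. The *candidates* of a cell are the strings $a$ for which some $(b,a)\in Y$ has $b$ joined to the cell by a path of at most $r$ unreserved edges. A cell has at most $\Lambda_1=NDm^{r+k+1}$ candidates.

A segment with first and last question strings $Q,Q'$ *passes* if there are candidates $a,a'$ of its first and last cells, and $k/4$ of its edges, such that:

- the slot of each of these edges occurs nowhere else on the segment;
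- all these slots start on the same side of $G$;
- for each such slot $i$, the labels $a_i,a'_i$ are consistent on the edge $Q_iQ'_i$.

*Few segments pass.* Condition on the bijections for the unreserved edges. This fixes the candidates, which we order within each cell. Lift a path of the pattern from a uniform starting vertex. Then $Q$ is uniform, and each step independently moves a uniform slot to a uniform neighbor.

Fix the positions of the $k/4$ edges, the side, and the indices of the two candidates. Condition on the slot sequence, on the trajectories of all other slots, and on the first two requirements above. The selected pairs $Q_iQ_i'$ are now independent uniform edges of $G$. Moreover, $a$ depends only on the $Q_i$, and $a'$ only on the $Q'_i$. They are all consistent with probability at most $\omega^{k/4}$. By (2), for large $k$ the expected number of passing segments is at most

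$$|B|\,2^{k+1}\Lambda_1^2\,\omega^{k/4}\le m^{-6k}|B|.$$

At most $m|B|/(ND)$ independent bijections remain. Changing one affects only $ND$ segments, all through its cell. By the bounded differences inequality (McDiarmid 1989), more than $2m^{-6k}|B|$ segments pass with probability at most

$$\exp\Big(-\frac{2m^{-12k}|B|}{mND}\Big).$$

Since $H$ has $q^N|B|$ vertices, there are at most $\exp(O(N)m^{-18k}|B|)$ sparse sets. Since $|B|\ge2^N|A|\ge m^{19k}|A|$, there are at most $2^{|A|m^k}\le\exp(m^{-18k}|B|)$ patterns. So with probability at least $0.99$,

$$\text{for every pattern and every sparse }Y,\text{ at most }2m^{-6k}|B|\text{ segments pass.}\tag{5}$$

*From geodesics to passing segments.* Assume both events, and fix a sparse $Y$. Let $U'$ consist of the vertices of $U(Y)$ that are farther than $k$ from the projection of $Y$ and farther than $r$ from every bad vertex.

Each vertex of $U'$ lies on a $k$-edge subpath of a geodesic defining $U(Y)$. We thus obtain at least $|U'|/(k+1)$ distinct directed subpaths. Fix one, together with its geodesic and a walk in $H$ of length at most $r$ between the corresponding elements $(b,a),(b',a')\in Y$.

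The projection of this walk traces a tree that contains the geodesic. Since $b$ is not bad, fewer than $k/2$ edges of this tree share their slot with another of its edges. So the subpath has $k/4$ edges whose slots are unique in the tree and start on the same side of $G$.

In such a slot $i$, the label changes only when the walk crosses that one edge, and each crossing is consistent. A left label determines the right label, so the right label stays the same however often the edge is crossed. Hence $a_i$ and $a'_i$ are consistent.

Now select each directed $k$-edge path of $A$ independently with probability $m^{-2k}$. Form a pattern from the selected paths that share no edge with another selected path. By the girth of $A$, our geodesic projects to a path, and at most $2rkm^k$ directed $k$-edge paths share an edge with it. With probability at least $m^{-2k}/2$, the projection of our subpath is selected and none of the others is. In that case the subpath is a segment and the rest of the geodesic is unreserved. So $a,a'$ are candidates, and the segment passes.

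Averaging (5) over the random pattern gives $|U'|\le4(k+1)m^{-4k}|B|$. Therefore

$$|U(Y)|\le|U'|+m^{k+1}|Y|+m^{-3k}|B|\le m^{-2k}|B|.\qquad\square$$

**Lemma 6.** *Proof* Let $V_t=tV$ be the undivided cost and put $Z_t=tZ$. By (4),

$$|B|/(m+1)\le Z_t\le m^{k/2}|B|.$$

We may assume $V_t\le2m^2Z_t$, since otherwise there is nothing to prove.

An entry $p$ of $P_j$ contributes $L/m-x_j(p)$ to the gain of its tuple. The contributions of an inner point cancel over the $m$ lists, and a terminal point contributes $L/m+1$. The total gain is therefore $(m-1)Z_t$. Define the *surplus*

$$s(\tau)=2(m-1)g(\tau)-\sum_{i<j}d(\tau_i,\tau_j).$$

It suffices to prove that $\sum_\tau s(\tau)\le\varepsilon Z_t$.

*Single tuples.* Every tuple has $s(\tau)\le m^2$, even if only $d_{\rm tag}$ is charged. Indeed, if two entries have $d_{X_1}\ge R_1$, this follows from (P2) and $g(\tau)\le L+m$. Otherwise the entries project into a ball of radius $R_1$ in $X_1$, and it follows from (P2) and Lemma 1.

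Call a terminal-free tuple *long* if two of its entries have $d_H\ge R$. By (P3), a long tuple has $s(\tau)\le-m^2$.

Call a tuple *trivial* if its entries are copies of one inner point. Its surplus is zero. By (P3), the number of nontrivial tuples is at most

$$V_t/\gamma+m^2Z_t/L\le M:=3m^2Z_t/\gamma.$$

*The contact graph.* Number the $t$ copies of each inner point in each list so that the entries of any trivial tuple have equal numbers. Form a multigraph on the nontrivial tuples as follows. For each numbered inner point not used by a trivial tuple, and each $i<j$, join the tuples that hold it in lists $i$ and $j$. Ignore loops. All degrees are less than $m^2$.

A *piece* is a family of nontrivial, terminal-free, non-long tuples whose entries project into one ball of radius $r$ in $B$. We claim that

$$\text{the surplus of a piece is at most the number of contact edges leaving it.}\tag{6}$$

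The ball is a tree. Two entries of one tuple have $d_B<R\le R_1$, and their geodesic projects to a non-backtracking walk of $X_1$. So $d\ge d_{X_1}=d_B$ for these entries, and Lemma 1 applies. Each $n(w)$ is a sum of 0–1 vectors, one for each numbered point above $w$. The seminorm of such a vector counts the contact edges of that point that leave the piece. This proves (6).

We now set aside the overloaded region, and cut the rest into pieces by discarding a few tuples.

*Step 1: overloaded vertices.* Call $b\in B$ *heavy* if more than $m^k$ nontrivial tuples have an entry above it. There are at most $m^{1-k}M$ heavy vertices. Let $h(p)$ be the address distance from $p$ to the nearest one, or $\infty$ if there is none.

For $\theta\in\{0,\dots,L^2-1\}$, call a tuple *inside* if all its entries have $h\le\theta$, *outside* if none does, and *crossing* otherwise. A tuple is crossing for at most $1/\gamma$ times its cost many values of $\theta$. Fix a $\theta$ with at most $M/L^2$ crossing tuples.

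By (4), the number of terminal entries with $h\le\theta$ is at most $t\nu\cdot\mathrm{vol}\cdot m^{1-k}M\le M/L^2$. The contributions of all inner entries with $h\le\theta$ cancel, and at most $mM/L^2$ entries lie in crossing tuples. Each entry contributes at most $2L$ in absolute value. So the inside tuples have total gain at most $2(m+1)M/L$, and total surplus at most $4m^2M/L$.

Set the inside tuples aside; none is adjacent to an outside tuple. Among the other nontrivial tuples, discard those that are crossing, contain a terminal, or are long. At most $M/L$ tuples contain a terminal. The remaining tuples have no entry above a heavy vertex, and the first entries of adjacent ones have $d_H<2R$.

*Step 2: slowly growing balls.* Suppose that, in the current contact graph, some ball of radius $i<\varrho$ grows by a factor of at most $1+\eta$ when its radius increases by one. Remove the ball and discard the surrounding sphere. The ball is a piece, because $2R\varrho+R\le r$.

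Repeat this for as long as possible. At most $\eta M$ tuples are discarded. In the graph that remains, every ball of radius $\varrho$ has at least $(1+\eta)^\varrho\ge m^{20k}$ tuples.

*Step 3: anchors.* In the remaining graph, choose a maximal set of *anchors* at pairwise distance greater than $2\varrho$. Their balls of radius $\varrho$ are disjoint, so there are at most $m^{-20k}M\le m^{-18k}|B|$ anchors. Let $Y$ be the projection to $H$ of their first entries. Since no anchor has an entry above a heavy vertex, $Y$ is sparse.

Put $U=U(Y)$. Assign each remaining tuple an anchor within contact distance $2\varrho$. Then discard the tuples whose first entry projects within distance $2R$ of $U$. By the conclusion of Lemma 5, their number is at most

$$m^k\,m^{2R+1}\,m^{-2k}|B|\le M/L.$$

We show that each component of the surviving tuples is a piece. For a surviving tuple, let $b,c\in B$ be the projections of its first entry and of its anchor's first entry. Then $d_B(b,c)\le4R\varrho$ and $c\in U$. Define the *gate* of the tuple as the first vertex of $U$ on the geodesic $[b,c]$.

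Take an adjacent surviving tuple, with corresponding vertices $b',c'$. All four vertices lie in the ball of radius $r$ around $b$, which is a tree. The path $[b,b']$ avoids $U$, since its length is less than $2R$. The first entries of the two anchors have $d_H\le8R\varrho+2R\le r$, so $[c,c']\subseteq U$.

These two disjoint paths are joined in the tree by a unique bridge, which both $[b,c]$ and $[b',c']$ traverse. Both gates are therefore the first vertex of $U$ on this bridge. So the gate is constant on each component, and all entries of the component project within $4R\varrho+R\le r$ of it.

*Summation.* Every contact edge leaving a piece ends in a discarded tuple. By (6),

$$\sum_\tau s(\tau)\le\frac{4m^2M}{L}+\sum_{\tau\text{ discarded}}\big(s(\tau)+m^2\big).$$

A long tuple contributes at most zero to the last sum. There are at most $(\eta+3/L)M$ other discarded tuples, and each contributes at most $2m^2$. Hence

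$$\sum_\tau s(\tau)\le2m^2M(\eta+5/L)\le4m^2\eta M=\varepsilon Z_t.\qquad\square$$
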